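# Sharper Capacity Requirements for End-to-End Deadline and Reliability Guarantees in Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with routes of at most $L$ hops, in which an online policy may use $R$ times the link capacities of the offline optimum. For large capacities, Deng and Hou obtained the competitive ratio $1+L/(e^R-1)$. Hence $R=\ln(L\theta)$ suffices to deliver a fraction $1-1/\theta$ of the optimum. We improve this guarantee in two ways, again for large capacities. When packet lifetimes are at most $T$ slots, a deterministic policy replaces $e^R$ by $(1-R/T)^{-T}$ for $R<T$, and it matches the optimum for $R>T$. For arbitrary deadlines, a randomized policy needs only $R=O(L+\ln\ln\theta)$, with deliveries counted in expectation on any fixed arrival sequence. We also prove a lower bound for all online policies. As $L,\theta\to\infty$ with $\ln\ln\theta=o(L)$, the optimal redundancy for randomized policies and large capacities is
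$$(1+o(1))\,L\big(1-(L\theta)^{-1/L}\big).$$

## I. Introduction

Control and monitoring systems send messages that are useless once they are late, and they tolerate very few losses. The network must route these messages without knowing what traffic will follow. Operators compensate by installing spare capacity, so it matters how much spare capacity a given reliability costs.

Deng and Hou [1] studied this question for routes of at most $L$ hops, with all link capacities multiplied by $R$. Their main theorem gives a policy whose competitive ratio tends to
$$1+\frac{L}{e^R-1} \tag{1}$$
as the capacities grow. A factor $R=\ln L+\ln\theta$ therefore delivers a fraction $1-1/\theta$ of the offline optimum. Their lower bound is $\ln L+\ln\theta-\ln(L+2\theta-1)$. The two bounds differ by a factor of two when $L$ and $\theta$ grow in proportion, and by an unbounded factor when $\theta$ alone grows.

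We first improve (1) for packets that live at most $T$ slots. Our deterministic policy plans all arrivals of a slot together. For large capacities its ratio tends to
$$1+\frac{L}{(1-R/T)^{-T}-1}$$
if $R<T$, and to $1$ otherwise. This is smaller than (1) for every $L$, $R$ and $T$.

Our main algorithmic result removes the assumption on lifetimes. Packets with distant deadlines wait at their sources and receive their routes later. The policy is randomized, and it requires link capacities of at least $\ln(2L\theta)$. It delivers a fraction $1-1/\theta$ of the optimum in expectation with
$$R=L\big(1-(L\theta)^{-1/L}\big)+O\big(\sqrt{L\Lambda}+\Lambda\big),\qquad \Lambda=\ln\big(12L\ln(2\theta)\big).$$
For fixed $L$ and sufficiently large capacities, the loss thus decays doubly exponentially in $R$, whereas in (1) it decays exponentially. We show that for $L\ge3$ no policy that fixes routes on arrival can achieve this.

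Finally, we prove a lower bound for all online policies, including those that randomize, hold, reroute or drop packets. It shows that $L(1-(L\theta)^{-1/L})$ is the first-order capacity requirement whenever $L,\theta\to\infty$ and $\ln\ln\theta=o(L)$. When $L$ and $\theta$ grow in proportion, the requirement is $\ln L+\ln\theta+o(1)$. This closes the factor-two gap of [1] in favor of their policy.

Our policies are centralized and solve convex programs, so they cost more computation than that of [1]. The constants for arbitrary deadlines are large, and that bound improves on (1) only at very high reliability.

Section II discusses earlier work, and Section III gives the model. Sections IV and V present the two policies. Section VI proves the lower bounds and derives the capacity requirement. Section VII concludes.

## II. Related Work

Online routing with exponential link prices goes back to Awerbuch, Azar and Plotkin [2] and Aspnes *et al.* [3]. Buchbinder and Naor [4] developed the primal-dual treatment of online packing. For fractional packing of sets of size $L$ without redundancy, Tröbst and Udwani [5] showed that the optimal ratio is $(1+o(1))\ln L$. Borst, Kashaev and Koh [6] found the exact ratio $(e+1)/(e-1)$ when each request chooses among pairs of resources. In these models every request is decided when it arrives.

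For multi-hop packets with deadlines, Mao, Koksal and Shroff [7] gave an $O(L\log L)$-competitive policy on fixed routes and a logarithmic lower bound. Deng and Hou [1] proved (1) and gave an $O(\log L)$-competitive policy for $R=1$. Their journal paper with Zhao [8] retains the factor-two gap. Gu, Liu and Shen [9] also obtained order-optimal ratios without redundancy. Tsanikidis and Ghaderi [10] treated weights and interference. For unweighted wired networks with enough capacity, their ratio is of order $(\log L)/R$ for $R$ up to order $\log L$. For ratios close to one, (1) is the best earlier guarantee that we know.

Feng and Niazadeh [11] showed that batching helps in fractional bipartite allocation. They solve a regularized convex program for each of $T$ batches and obtain a fraction $1-(1-1/T)^T$ of the optimum. Section IV carries their idea over to multi-hop schedules with redundancy, and its formula reduces to theirs at $L=R=1$.

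Section V uses the average-rate schedule of Yao, Demers and Shenker [12], an inequality of John–Nirenberg type [13], and an exponential potential as in [3]. The rounding steps follow Beck and Fiala [14] and Raghavan and Thompson [15]. Our lower bound combines the nested machine sets of Azar, Naor and Rom [16], which also underlie the bound in [1], with requests of shrinking size as in [4], [5].

## III. System Model

We use the model of [1]. The network is a directed graph, time is slotted, and link $l$ carries $C_l$ packets per slot. Let $C_{\min}=\min_l C_l$. A pair $e=(l,t)$ of a link and a slot is called a *cell*, and we put $C_e=C_l$.

Packet $m$ appears at its source at the beginning of slot $a_m$. It must reach its destination by the end of slot $f_m$. Its *lifetime* is $W_m=f_m-a_m+1$. A *valid schedule* for $m$ is a route from its source to its destination, together with strictly increasing transmission slots in $[a_m,f_m]$. We regard a schedule as a set of cells and write $V(m)$ for the set of valid schedules. Every route has at most $L$ links. Packets may wait at nodes and are not duplicated.

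For a finite arrival sequence, let $\Gamma_{opt}$ be the value of the following program.

**Schedule:**
$$\max\sum_{m,k}x_{mk}\quad\text{s.t.}\quad \sum_{k\in V(m)}x_{mk}\le1\ \ \forall m,\qquad \sum_{m,\,k\ni e}x_{mk}\le C_e\ \ \forall e,\qquad x\ge0 .$$

The network may be overloaded, so $\Gamma_{opt}$ may be less than the number of packets. A vector $x\ge0$ that satisfies the packet constraints is a *fractional assignment*. Its *value* is $\sum x_{mk}$, and its *load* on $e$ is $\sum_{m,k\ni e}x_{mk}$.

Write $\beta(k)=\sum_{e\in k}\beta_e$. Weak duality gives
$$\Gamma_{opt}\le\sum_m\alpha_m+\sum_eC_e\beta_e \tag{2}$$
whenever $\alpha,\beta\ge0$ and $\alpha_m+\beta(k)\ge1$ for all $m$ and $k\in V(m)$.

An *online policy* with redundancy $R$ chooses the transmissions of slot $t$ knowing the network and all packets with $a_m\le t$. It sends at most $RC_e$ packets in each cell $e$.

**Definition 1.** A policy with redundancy $R$ is *$(R,\rho)$-competitive* if it delivers at least $\Gamma_{opt}/\rho$ packets on every arrival sequence. For a randomized policy, the sequence is fixed in advance and deliveries are counted in expectation. A policy is *$\theta$-reliable* if this holds with $1/\rho=1-1/\theta$.

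**Definition 2.** The *capacity requirement* $R^*(L,\theta)$ is the infimum of all $R$ with the following property. For some $C_0$, every network with routes of at most $L$ links and $C_{\min}\ge C_0$ has a $\theta$-reliable policy, possibly randomized, with redundancy $R$.

Theorem 1 of [1] gives the ratio $1+L/((1+1/C_{\min})^{RC_{\min}}-1)$, and therefore
$$R^*(L,\theta)\le\ln\big(1+L(\theta-1)\big)\le\ln(L\theta). \tag{3}$$

Our bounds involve the function
$$G_n(y)=n\big(1-y^{-1/n}\big),\qquad y\ge1 .$$
The following facts come from the corresponding properties of $1-e^{-u}$.

- **(G1)** $\ln y-(\ln y)^2/(2n)\le G_n(y)\le\min\{n,\ln y\}$.
- **(G2)** $G_n(y)/n$ is nonincreasing in $n$.
- **(G3)** As a function of $\ln y$, $G_n$ is increasing and concave, vanishes at $0$, and has slope at most $1$.

## IV. A Batch Algorithm and Its Competitive Ratio

In this section every lifetime is at most $T$. The packets that arrive in one slot form a *batch*. Each cell can then be used by at most $T$ batches.

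### A. Algorithm Description

The algorithm keeps a price $\beta_e$ for every cell, as in [1]. However, it routes each batch according to the prices that hold *after* the batch has been added. It finds the routes and the new prices together.

**Algorithm 1** (parameter $d>1$).

1. Set $\eta=1/(d-1)$ and $\beta_e=0$ for all cells.
2. When a batch arrives, let $C_ey_e$ denote the load on $e$ of a fractional assignment $x$ of this batch. Among assignments with all $y_e<1$, choose one that maximizes
$$\Psi(x)=\sum_{m,k}x_{mk}+\sum_eC_e\big[(\beta_e+\eta)\ln(1-y_e)+\eta y_e\big].$$
3. Update $\beta_e\leftarrow(\beta_e+\eta)/(1-y_e)-\eta$ for all $e$.

A maximizer exists because a batch involves finitely many cells, $\Psi(0)=0$, and $\Psi\to-\infty$ when some $y_e\to1$.

### B. Competitive Ratio Analysis

**Lemma 1.** The assignments of Algorithm 1 have total value at least $\Gamma_{opt}/(1+\frac{L}{d-1})$. Their total load on each cell $e$ is at most $G_T(d)\,C_e$.

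*Proof.* Fix a batch, and let $\beta$ denote the prices after its update. At the maximizer,
$$\partial\Psi/\partial x_{mk}=1-\beta(k).$$
Put $\alpha_m=\max\{0,\max_{k\in V(m)}(1-\beta(k))\}$. By first-order optimality, the vector $(x_{mk})_k$ maximizes $\sum_kx_{mk}(1-\beta(k))$ among nonnegative vectors with sum at most one. Hence
$$\sum_kx_{mk}\big(1-\beta(k)\big)=\alpha_m,\qquad\text{and}\qquad x_{mk}>0\ \Rightarrow\ \beta(k)\le1. \tag{4}$$

The update raises $C_e\beta_e$ by $C_ey_e(\beta_e+\eta)$, where $\beta_e$ is the new price. The batch therefore raises the right side of (2) by
$$\sum_{m,k}x_{mk}\big(1-\beta(k)\big)+\sum_{m,k}x_{mk}\big(\beta(k)+\eta|k|\big)\le(1+L\eta)\sum_{m,k}x_{mk}.$$
Prices never fall, so the final $\alpha$ and $\beta$ satisfy the conditions of (2). This proves the first claim.

By (4), a price that rises is at most $1$ afterwards. Thus $\beta_e+\eta$ starts at $\eta$ and never exceeds $1+\eta=d\eta$. Let $y^1,\dots,y^T$ be the values of $y_e$ in the batches that can use $e$, padded with zeros. Then $\prod_i(1-y^i)\ge1/d$. The inequality of arithmetic and geometric means gives $\sum_i(1-y^i)\ge Td^{-1/T}$, which is the second claim. ∎

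Each batch can be rounded deterministically by the argument of [14].

**Lemma 2.** Every fractional assignment can be turned into an integral one without lowering its value and without raising any load by more than $2L$.

*Proof.* Give each packet an extra variable that uses no cell, so that its variables sum to one. Call a variable *floating* if it lies in $(0,1)$. Call a cell *heavy* if more than $2L$ floating variables use it.

Suppose that $\nu>0$ variables float. At most $\nu/2$ packets have floating variables, and at most $L\nu/(2L+1)<\nu/2$ cells are heavy. Some nonzero direction in the floating variables therefore preserves all packet sums and all heavy loads. Orient it so that the value does not decrease, and move until a variable reaches $0$ or $1$. Repeat until no variable floats.

The load on a cell stays fixed while the cell is heavy. Afterwards at most $2L$ of its variables change, each by less than one. ∎

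**Theorem 1.** Suppose that all lifetimes are at most $T$, and let $R_0=R-2LT/C_{\min}$. If $0<R_0<T$, there is a deterministic online policy that is
$$\Big(R,\ 1+\frac{L}{(1-R_0/T)^{-T}-1}\Big)\text{-competitive.}$$
If $R_0\ge T$, there is a deterministic $(R,1)$-competitive policy.

*Proof.* In the first case, run Algorithm 1 with $d=(1-R_0/T)^{-T}$, so that $G_T(d)=R_0$. Transmit each batch according to its rounded assignment, and keep updating the prices from the fractional one. By Lemmas 1 and 2, the ratio is as claimed, and each load is at most $R_0C_e+2LT\le RC_e$.

In the second case, solve **Schedule** for each batch separately and round the solution. The batch optima sum to at least $\Gamma_{opt}$, and each load is at most $TC_e+2LT\le RC_e$. ∎

As $C_{\min}\to\infty$ we have $R_0\to R$. Since $(1-R/T)^{-T}>e^R$ for $0<R<T$, the limiting ratio is strictly below (1). The redundancy that suffices for $\theta$-reliability falls from $\ln d$ to $G_T(d)$, where $d=1+L(\theta-1)$. For example, take ten hops and $99\%$ reliability. The policy of [1] needs a factor of $6.90$. With lifetimes of at most ten slots, ours needs about $4.98$.

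## V. An Online Policy for Arbitrary Deadlines

The gain in Theorem 1 vanishes as $T\to\infty$. We now show that packets with long lifetimes can be served separately, with redundancy that grows only like $\ln\ln\theta$.

### A. Algorithm Description

Fix $\theta\ge2$, and put
$$\epsilon=\frac1{2\ln(2\theta)},\qquad \Lambda=\ln\frac{6L}{\epsilon}=\ln\big(12L\ln(2\theta)\big),\qquad F=\big\lceil\sqrt{18L\Lambda}\,\big\rceil .$$
Note that $\epsilon<1/2$ and $\Lambda>2+\ln2$. A packet is *short* if $W_m\le L+2F$, and *long* otherwise. Short packets are handled by Algorithm 1.

For long packets, divide time into *frames* of $F$ slots. The *horizon* of a frame consists of the frame and the next $L-1$ slots. The *start range* of a long packet $m$ is
$$J_m=\{a_m,\dots,f_m-L+1\},\qquad S_m:=|J_m|>2F .$$
The packet is *active* in a frame if the frame lies inside $J_m$. Let $n_m$ be the number of such frames. Since $S_m\le(n_m+2)F$, we have
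$$n_m\ge1,\qquad S_m\le3n_mF. \tag{5}$$

Let $P_i$ be the set of fractional assignments $z$ of the packets active in frame $i$ that satisfy three conditions:

- every schedule used lies in the horizon of frame $i$;
- $z_m:=\sum_kz_{mk}\le1/n_m$ for each packet $m$;
- the load on each cell $e$ is at most $18\Lambda C_e$.

This polytope is known at the beginning of the frame.

A packet thus asks for a share $1/n_m$ in each of its frames. The algorithm records in a *deficit* $D_m$ how much has been refused, and it favors packets with large deficits. Define
$$\pi(D)=\min\{1,e^{(D-1/2)/\epsilon}\},\qquad \Phi(D)=\int_0^D\pi(u)\,du .$$
The function $\Phi$ is convex and continuously differentiable.

**Algorithm 2.**

1. Set $D_m=0$ when a long packet $m$ arrives.
2. At the beginning of frame $i$, choose $z^i\in P_i$ that minimizes $\sum_m\Phi(D_m+1/n_m-z^i_m)$, where the sum is over active packets.
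3. Update $D_m\leftarrow D_m+1/n_m-z^i_m$ for each active packet.
4. Assign a fraction $2z^i_{mk}$ of packet $m$ to schedule $k$. If the packet's total would exceed one, scale its new fractions down so that the total equals one.

Steps 2 and 3 continue to include a packet whose total has reached one. If $D_m$ is its final deficit, then $\sum_iz^i_m=1-D_m$. Its total assigned fraction is therefore
$$X_m=\min\{1,\,2(1-D_m)\}. \tag{6}$$

### B. Competitive Ratio Analysis

Let $x^*$ be an optimal solution of **Schedule**, and put $x^*_m=\sum_kx^*_{mk}$. We first show that $x^*$ can be spread almost evenly over the frames.

**Lemma 3.** There are vectors $w^i\in P_i$ such that every long packet $m$ satisfies
$$w^i_m\le x^*_m/n_m\ \text{ in each of its frames},\qquad \sum_iw^i_m\ge(1-\epsilon)x^*_m .$$

*Proof.* Consider a long packet $m$ and a schedule $k\in V(m)$. Extend the slots used by $k$ to a set of exactly $L$ slots in $[a_m,f_m]$. The *rank* of a cell of $k$ is the position of its slot in this set.

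For $u\in J_m$, let $k^u$ be the schedule obtained by moving the cell of rank $r$ to slot $u+r-1$, for each $r$. It is valid, and it lies in the horizon of the frame that contains $u$.

For each cell $(l,t)\in k$, of rank $r$, create an *item* of link $l$. Its weight is $x^*_{mk}$, and its *window* is $J_m+r-1$. The window has length $S_m$. It contains $t$, because $a_m+r-1\le t\le f_m-(L-r)$.

Fix a link $l$, and denote the weights and windows of its items by $\mu_j$ and $I_j$. Let $I$ be any interval of slots. The windows that meet $I$ and are no longer than $I$ all lie in an interval of length $3|I|$. Feasibility of $x^*$ therefore gives
$$\sum_{j:\ I_j\cap I\ne\emptyset,\ |I_j|\le|I|}\mu_j\le3C_l|I| . \tag{7}$$

Define
$$A_{l,S}(t)=\sum_{j:\ t\in I_j,\ |I_j|\le S}\frac{\mu_j}{|I_j|}.$$
Let $|I|=S$, and let $p\ge1$ be an integer. Expanding the $p$-th power and sorting the factors by window length gives
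$$\sum_{t\in I}A_{l,S}(t)^p\le p!\sum_{j_1,\dots,j_p}\frac{\mu_{j_1}}{|I_{j_1}|}\cdots\frac{\mu_{j_p}}{|I_{j_p}|}\,|I_{j_p}| .$$
The sum is over sequences in which each interval of $I,I_{j_1},\dots,I_{j_p}$ after the first meets its predecessor and is no longer than it. Apply (7) to the sum over $j_p$, then to the sum over $j_{p-1}$, and so on. The right side is at most $p!\,(3C_l)^pS$. Consequently
$$\sum_{t\in I}\exp\Big(\frac{A_{l,S}(t)}{6C_l}\Big)\le S\sum_{p\ge0}2^{-p}=2S,$$
and so
$$\big|\{t\in I:A_{l,S}(t)>6\Lambda C_l\}\big|\le2Se^{-\Lambda}=\frac{\epsilon S}{3L}. \tag{8}$$

Call $u\in J_m$ *good* for $(m,k)$ if $A_{l,S_m}(t)\le6\Lambda C_l$ for every $(l,t)\in k^u$. Apply (8) to the at most $L$ windows of $(m,k)$. By (5), at most $\epsilon S_m/3\le\epsilon n_mF$ starts are not good.

For each frame $i$ in which $m$ is active, and each good $u$ in that frame, let $w^i$ place mass $x^*_{mk}/(n_mF)$ on $k^u$. Summing over $k$ gives both inequalities of the lemma.

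It remains to bound the load on a cell $(l,t)$. An item $j$ contributes through at most one start $u$, and only if $t\in I_j$. By (5), its contribution is at most $3\mu_j/|I_j|$. Let $S$ be the largest window length among the contributing items. The start used by an item of that length is good. The load is therefore at most $3A_{l,S}(t)\le18\Lambda C_l$. ∎

The vectors $w^i$ lose a fraction $\epsilon$ of the optimum, which is much more than $1/\theta$. The next lemma shows that Algorithm 2, by doubling its assignments, loses exponentially less.

**Lemma 4.** Summed over long packets,
$$\sum_mX_m\ge\Big(1-\frac1{2\theta}\Big)\sum_mx^*_m .$$

*Proof.* Let $\pi^i_m$ be the value of $\pi(D_m)$ after the update of frame $i$. Since $w^i\in P_i$, first-order optimality of $z^i$ gives
$$\sum_m\pi^i_m\,(z^i_m-w^i_m)\ge0 . \tag{9}$$

Fix a packet and drop its subscript. Write $x=x^*_m$, let $D$ be its final deficit, and let $\sigma^i=1/n-z^i\ge0$. Then
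$$z^i-w^i=(1-x)z^i-x\sigma^i+(x/n-w^i). \tag{10}$$
We multiply by $\pi^i$ and sum over the frames of the packet. Deficits only grow, so $\pi^i\le\pi(D)$.

For the first term of (10),
$$\sum_i\pi^iz^i\le\pi(D)(1-D)\le X/2 .$$
If $D\ge1/2$, the last step is an equality by (6). If $D=1/2-v$ with $v>0$, then $X=1$, and the step follows from $1+2v\le e^{2v}\le e^{v/\epsilon}$.

For the second term, the numbers $\sigma^i$ are the increments of the deficit, and $\pi$ is nondecreasing. Hence
$$\sum_i\pi^i\sigma^i\ge\Phi(D)=\epsilon\big(\pi(D)-\pi(0)\big)+\frac{1-X}{2},$$
where we used $\max\{0,D-1/2\}=(1-X)/2$.

For the third term, Lemma 3 shows that the numbers $x/n-w^i$ are nonnegative and sum to at most $\epsilon x$. So
$$\sum_i\pi^i(x/n-w^i)\le\epsilon x\,\pi(D).$$

When the three bounds are combined, the terms in $\pi(D)$ cancel:
$$\sum_i\pi^i(z^i-w^i)\le\frac{(1-x)X-x(1-X)}2+\epsilon x\,\pi(0)=\frac{X-x}{2}+\epsilon x\,\pi(0).$$
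Sum over the packets and use (9). This gives $\sum_mX_m\ge(1-2\epsilon\pi(0))\sum_mx^*_m$. Finally, $2\epsilon<1$ and $\pi(0)=1/(2\theta)$. ∎

A long packet receives its fractions in different frames, so we round with one random number per packet.

**Lemma 5.** Suppose that a deterministic online procedure builds a fractional assignment with loads at most $R_0C_e$. Suppose also that it assigns each fraction no later than the beginning of the first slot of its schedule. Then a randomized online policy with redundancy $R_0+\sqrt{2R_0}+2$ delivers, in expectation, at least $1-Le^{-C_{\min}}$ times the value of the assignment.

*Proof.* Each packet draws an independent uniform number $U_m\in[0,1]$. Lay its fractions end to end in $[0,1]$ as they are assigned. The packet waits at its source until a fraction covers $U_m$, and then it follows the corresponding schedule. A cell that receives too many packets drops the excess. Packet $m$ thus selects $k$ with probability $x_{mk}$, independently of the other packets.

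Suppose that $m$ selects $k$, and let $e\in k$. The number $Y$ of other packets that select $e$ is a sum of independent indicators with mean at most $R_0C_e$. Put $g=\sqrt{2R_0}+1$, so that $g^2\ge2R_0+g$. The Chernoff bound gives
$$\Pr\big[Y\ge(R_0+g)C_e\big]\le\exp\Big(-\frac{g^2C_e}{2R_0+g}\Big)\le e^{-C_{\min}} .$$
Outside this event, $Y+1\le(R_0+g+1)C_e$, and the cell drops nothing. A union bound over the cells of $k$ completes the proof. ∎

**Theorem 2.** Let $\theta\ge2$, $\Lambda=\ln(12L\ln(2\theta))$ and $C_{\min}\ge\ln(2L\theta)$. For arbitrary arrivals and deadlines, there is a randomized $\theta$-reliable online policy with redundancy
$$R=L\big(1-(L\theta)^{-1/L}\big)+18\sqrt{L\Lambda}+83\Lambda .$$

*Proof.* Run Algorithm 1 on the short packets, with $T=L+2F$ and $d=2L\theta$. Run Algorithm 2 on the long packets.

Since $d-1\ge L(2\theta-1)$, Lemma 1 yields at least $1-\frac1{2\theta}$ times the optimum for the short packets alone. That optimum is at least their share of $x^*$. Together with Lemma 4, the total value is at least $(1-\frac1{2\theta})\Gamma_{opt}$.

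We now bound the loads, in units of $C_e$. By (G1)–(G3), the short packets contribute at most
$$G_T(2L\theta)\le\frac TL\,G_L(2L\theta)\le G_L(2L\theta)+2F\le G_L(L\theta)+\ln2+2F .$$
A slot lies in at most $L/F+2$ horizons, so the long packets contribute at most $36\Lambda(L/F+2)$. We have $2F+36L\Lambda/F\le4\sqrt{18L\Lambda}+2$ and $2+\ln2<\Lambda$. The total load is therefore at most
$$R_0:=G_L(L\theta)+17\sqrt{L\Lambda}+73\Lambda .$$

Apply Lemma 5. Since $R_0\le(\sqrt L+9\sqrt\Lambda)^2$ and $\Lambda>2$, we get $\sqrt{2R_0}+2\le\sqrt{L\Lambda}+10\Lambda$. So the redundancy is at most $R$. Also $Le^{-C_{\min}}\le\frac1{2\theta}$. The expected number of deliveries is at least $(1-\frac1{2\theta})^2\,\Gamma_{opt}\ge(1-\frac1\theta)\Gamma_{opt}$. ∎

To compare with (1), note that $18\sqrt{L\Lambda}\le L+81\Lambda$. A redundancy of $2L+164\Lambda=O(L+\ln\ln\theta)$ therefore suffices. Solving for $\theta$, we find that for large $R$ and sufficiently large capacities, the lost fraction of the optimum is at most
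$$2\exp\Big(-\frac{e^{(R-2L)/164}}{12L}\Big).$$
The corresponding fraction in (1) is about $Le^{-R}$.

Randomization serves only to make the condition on $C_{\min}$ independent of the graph and the deadlines. Suppose that the graph is fixed and that lifetimes have some bound, however large. Say that packets have the same *type* if they share source, destination, arrival slot and deadline. Whenever a step assigns total mass $\mu$ of one type to a schedule, send $\lceil\mu\rceil$ unsent packets of that type on it, or all that remain. This loses no value. It adds to each load a constant that depends only on the graph and the lifetime bound. For large enough $C_{\min}$, the guarantee of Theorem 2 then holds deterministically.

## VI. A Lower Bound for All Online Policies

In the construction of [1], each packet competes for a single bottleneck. In ours, a packet crosses up to $K$ possible bottlenecks, and the policy learns only later which of them matter. The packets have no slack, so their routing decisions cannot be postponed.

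**Theorem 3.** Let $\theta>1$. Let $C$, $n$ and $K$ be positive integers with $n+K+2\le L$, and put $s=(K\theta)^{-1/n}$. Suppose that every network with all capacities $C$ and routes of at most $L$ links has a $\theta$-reliable online policy with redundancy $R$. Then
$$R\ge\Big(1-\sqrt{\frac{2}{s\theta}}\Big)\,G_n(K\theta)-\frac1\theta .$$
This holds for randomized policies, and even if reliability is required only on sequences that can be delivered in full offline.

*Proof.* For now, let $s=b/N$ be any rational number in $(0,1)$, and let $\delta>0$.

*The network.* Let $q$ be a large integer. There are $N$ disjoint *planes*. Each has node levels $0,\dots,K$, and each level is a copy of $\mathbb Z_q^K$. For every $v\in\mathbb Z_q^K$ and $c\in\mathbb Z_q$, a link of *layer* $i$ joins node $v$ of level $i-1$ to the node of level $i$ obtained by adding $c$ to coordinate $i$. The $q^K$ links with the same plane $j$, layer $i$ and value $c$ form the *bundle* $(j,i,c)$.

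For every phase $t\in\{1,\dots,n+1\}$, every $N\times K$ matrix $M$ over $\mathbb Z_q$, and every $v\in\mathbb Z_q^K$, add a source and a destination. For each plane $j$, a private *access path* of $n+2-t$ links leads from the source to node $v$ of level $0$. A private link leads from node $v+M_j$ of level $K$ to the destination, where $M_j$ is row $j$ of $M$.

All capacities equal $C$, and no path has more than $n+K+2$ links. A source has exactly one route to its destination in each plane $j$. As $v$ varies, these routes use each link of the bundles $(j,i,M_{ji})$, $1\le i\le K$, exactly once.

*The arrivals.* Put $p_t=s^{n+1-t}$, and define
$$h_t=\min\{K,\lceil\delta/p_{t+1}\rceil\}\quad(t\le n),\qquad h_{n+1}=1 .$$
At the start of phase $t$, each layer of each plane has $Q_t=s^{t-1}N^{n+1}K!$ *live* bundles. The initial ones are arbitrary. Each $Q_t$ is a multiple of $N\cdot K!$. Phase $t$ takes place in slot $t$, as follows.

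1. Order the live bundles of each layer of each plane uniformly at random, independently. In each plane, merge these orders into one list that cycles through the layers $1,\dots,K$.
2. Cut each list into $N$ equal *blocks*, and cut each block into *groups* of $h_t$ consecutive bundles. The bundles of a group lie in distinct layers. In every other layer, pad the group with a fresh bundle that is never live and is used nowhere else. This is possible when $q$ is large.
3. The groups at the same position in the $N$ lists form a *request*. They determine a matrix $M$. For every $v$, release $(N-b)C$ packets at source $(t,M,v)$, addressed to its destination, with deadline $n+K+2$. In phase $n+1$, release $NC$ packets instead.
4. If $t\le n$, draw $\omega_t$ uniformly from $\mathbb Z_N$. A group in block $a$ of plane $j$ *survives* if $(a+j+\omega_t)\bmod N<b$, and its live bundles stay live. All other groups *retire*. In phase $n+1$ every group retires.

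For $t\le n$, exactly $b$ blocks of each plane survive, which leaves $Q_{t+1}$ live bundles per layer. Exactly $N-b$ groups of each request retire. The arrivals do not depend on the policy.

The offline solution sends $C$ packets from each source of a request through each of its retiring groups. A bundle retires at most once, so all packets are delivered without redundancy.

*The number of packets.* Call a bundle *final* if it is live at the start of phase $n+1$. Let $Z$ be the number of final bundles. We measure packets in units of $ZCq^K$.

Phase $t$ has $Z/p_t$ live bundles. It therefore releases $(1-s)/(p_th_t)$ units if $t\le n$, and one unit if $t=n+1$. Since $1/h_t\le1/K+p_{t+1}/\delta$, the total is
$$\Gamma_{opt}\le1+\frac{s^{-n}}{K}+\frac{n(1-s)}{s\delta}. \tag{11}$$

*The loss of the policy.* A packet of phase $t$ is lost unless it enters an access path in slot $t$. That choice fixes its plane, and hence its group, before $\omega_t$ is drawn. For a packet that does not leave in slot $t$, take its group in plane $1$. *Mark* a packet if its group contains a final bundle.

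Consider live bundles in distinct layers at the start of a phase $t\le n$. Given the past and $\omega_t$, their blocks are independent and uniform. So they survive the phase independently, each with probability $s$. By induction they become final independently, each with probability $p_t$.

The group chosen for a packet of phase $t\le n$ survives with probability $s$. Applying the previous paragraph to phase $t+1$, the packet is marked with probability
$$s\big[1-(1-p_{t+1})^{h_t}\big]\ge s\,h_tp_{t+1}\Big(1-\frac{(h_t-1)p_{t+1}}2\Big)\ge h_tp_t\Big(1-\frac\delta2\Big).$$
Every packet of phase $n+1$ is marked. The expected number of marked packets is thus at least $1+n(1-s)(1-\delta/2)$ units.

A delivered packet crosses layer $i$ in slot $n+1+i$. The final bundles can therefore carry at most $R$ units of delivered packets, and every delivered marked packet crosses one of them. On the other hand, reliability bounds the expected loss by $\Gamma_{opt}/\theta$. With (11), this gives
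$$R\ge1+n(1-s)\Big(1-\frac\delta2-\frac1{s\delta\theta}\Big)-\frac{s^{-n}}{K\theta}-\frac1\theta . \tag{12}$$
By continuity, (12) holds for every $s\in(0,1)$. Take $s=(K\theta)^{-1/n}$ and $\delta=\sqrt{2/(s\theta)}$. ∎

A variation of this construction shows why Algorithm 2 must postpone its routing decisions.

**Theorem 4.** Let $L\ge3$ and $\theta>1$, and let $C$ be a positive integer. Suppose that every network with all capacities $C$ and routes of at most $L$ links has a $\theta$-reliable policy, with redundancy $R$, that fixes each packet's route in its arrival slot. The policy may decide transmission times and drops later. Then
$$R\ge\big(1-\sqrt{2/\theta}\big)\ln\big((L-2)\theta\big)-1/\theta .$$

*Proof.* Use the construction above with $K=L-2$ and any $n$, but shorten every access path to one link. Release $H$ times as many packets, all with deadline $n+H+L-1$. The offline solution still delivers them all, by repeating its transmissions with start slots $n+1,\dots,n+H$.

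By assumption, the plane of a packet of phase $t$ is still chosen before $\omega_t$ is drawn. In units of $HZCq^K$, the counts of released and marked packets are unchanged. The final bundles carry at most $R(n+H+L-1)/H$ units. Letting $H\to\infty$ gives (12). Choose $s$ and $\delta$ as before, and let $n\to\infty$. Then $s\to1$ and $G_n(K\theta)\to\ln(K\theta)$. ∎

For fixed $L\ge3$, such policies need redundancy $(1-o(1))\ln\theta$ at every link capacity. Theorem 2 needs only $O(\ln\ln\theta)$ at large capacities.

We can now determine the capacity requirement.

**Theorem 5.** Let $L,\theta\to\infty$.

(a) If $\ln\ln\theta=o(L)$, then
$$R^*(L,\theta)=(1+o(1))\,L\big(1-(L\theta)^{-1/L}\big).$$

(b) If $\ln^2(L\theta)=o(\min\{L,\theta\})$, then
$$R^*(L,\theta)=\ln L+\ln\theta+o(1).$$

*Proof.* (a) Apply Theorem 3 with $K=\lceil L/\ln L\rceil$ and $n=L-K-2$. By (G2) and (G3),
$$G_n(K\theta)\ge\frac nL\cdot\frac{\ln(K\theta)}{\ln(L\theta)}\,G_L(L\theta)=(1-o(1))\,G_L(L\theta).$$
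Moreover, $s\theta=K^{-1/n}\theta^{1-1/n}\to\infty$ and $G_L(L\theta)\to\infty$. This proves the lower bound.

For the upper bound, put $u=\ln(L\theta)/L$, so that $G_L(L\theta)=L(1-e^{-u})$. Our assumption gives $\Lambda=o(L)$. By (3) and Theorem 2,
$$\frac{R^*(L,\theta)}{G_L(L\theta)}\le\min\Big\{\frac{u}{1-e^{-u}},\ 1+\frac{o(1)}{1-e^{-u}}\Big\}.$$
The first expression tends to $1$ along any subsequence with $u\to0$. The second does so along any subsequence with $u$ bounded away from $0$. Hence the minimum tends to $1$.

(b) Apply Theorem 3 with $n=\lceil\sqrt L\,\ln(L\theta)\rceil=o(L)$ and $K=L-n-2$. Then $s\to1$, and (G1) gives $G_n(K\theta)=\ln(L\theta)-o(1)$. Also $\ln(L\theta)/\sqrt\theta\to0$. Thus $R^*(L,\theta)\ge\ln(L\theta)-o(1)$. The upper bound is (3). ∎

Part (b) covers the case of a fixed ratio $L/\theta$, in which [1] left a factor of two. Part (a) describes three ranges:

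- If $\ln\theta=o(L)$, the requirement is asymptotic to $\ln(L\theta)$, and the policy of [1] is optimal to first order.
- If $\ln\theta\sim cL$ for a constant $c>0$, the requirement is asymptotic to $(1-e^{-c})L$, while (3) gives $cL$.
- If $\ln\theta/L\to\infty$ and $\ln\ln\theta=o(L)$, the requirement is asymptotic to $L$, and (3) is too large by an unbounded factor.

## VII. Conclusion

We have improved the large-capacity competitive ratio $1+L/(e^R-1)$ for online routing with end-to-end deadlines. With bounded lifetimes, a deterministic policy does better at every $R$. With arbitrary deadlines, a randomized policy makes the loss doubly exponentially small in $R$ for fixed $L$. Together with a lower bound for all online policies, this determines the capacity requirement to first order as $L,\theta\to\infty$ with $\ln\ln\theta=o(L)$.

We do not know whether the term $\ln\ln\theta$ is necessary, or whether $R^*(L,\theta)$ stays bounded for fixed $L$. It is also open whether a deterministic policy can attain Theorem 2 under a condition on $C_{\min}$ that depends only on $L$ and $\theta$.
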